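# Quickest Flows in Grids: A short proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Köhler, Möhring, and Spenke showed that the quickest multicommodity flow problem in their transportation model is strongly NP-hard in grids with uniform transit times. This holds with or without time windows and with or without waiting on edges, the number of commodities being part of the input. We prove all four cases by one short reduction from Monotone 3-SAT. It uses one flow unit for each variable, clause, and literal occurrence, and it needs no closed edges, no blocking flow, and no planar embedding. For the case with time windows and without waiting, we add a second, still shorter proof that uses several windows per edge.

## 1 Introduction

Vehicles that share a grid of lanes have to keep out of each other's way. Köhler, Möhring, and Spenke [10] describe such traffic by integral flows over time and ask for the smallest time horizon in which all demands can be met. Their main hardness result is Theorem 4 of [10], together with the two extensions following its proof: with several commodities, every variant of the problem is strongly NP-hard in grids with uniform transit times.

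Their reduction starts from 3-Coloring. It places one of two gadgets at every crossing of two routes, and it keeps the flow on these routes by time windows and by commodities of large demand. Further commodities then replace the time windows, a step whose details are deferred to [11].

We avoid this machinery by putting every source at a distance from its sink that equals the time horizon. No flow unit can then wait or make a detour. The antidiagonal on which a unit is located is known at all times, so all possible conflicts can be read off from a table with three lines.

### Related work

*Routing in grids with obstacles:* The problem is close to multi-agent path finding with the makespan objective. Banfi, Basilico, and Amigoni [1] prove hardness of that problem in grids with holes. Geft [7] gives a proof with one agent per clause, using corridors that follow a rectilinear embedding of a planar formula. He also makes all source–target distances equal. In an algorithm, he exploits that agents moving in the same two directions on different diagonals cannot meet while they move. We use both ideas.

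*Routing in full grids:* The closest earlier work is that of Demaine, Fekete, Keldenich, Meijer, and Scheffer [3], who prove makespan minimization strongly NP-hard without obstacles. We share with them the reduction from Monotone 3-SAT, the use of variable, literal, and clause robots, and a clause robot that has two sideways steps and no spare time. In their proof, literal robots carry information from variables to clauses by waiting. Auxiliary robots confine the variable robots to two paths, and further ones force side steps that synchronize literals with clauses. The new ingredient here is a unit that tests a variable and a clause at once, at the place where their routes cross. It makes waiting and all auxiliary robots unnecessary. Eiben, Ganian, and Kanj [4] obtain hardness even for constant makespan, by a gadget construction along an orthogonal drawing of a planar formula.

*Start times as colors:* The reduction in [10] follows Busch et al. [2] in reading start times as colors. Our second proof combines this idea with the standard encoding of satisfiability as list coloring of a complete bipartite graph, a problem whose hardness is due to Jansen and Scheffler [9].

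### The model

We use the model of [10] on a full rectangular grid in which every edge has transit time 1. A commodity has a source, a sink, and an integral demand. Flow travels in indivisible units. A unit leaves its source at an integral time $\tau\ge 0$ and has to reach its sink by the time horizon $T$. The quickest flow problem asks for the least feasible $T$.

Units cannot wait in nodes on their way. Depending on the variant, they may wait on edges, and time windows may forbid entering an edge during given intervals. Two units that do not wait are *in conflict* if they are in the same node at the same time or traverse the same edge in the same step. A feasible flow has no conflicts.

The additional rules for waiting units will never come into play. It also does not matter whether units may share their own terminals: the flows we construct never do so, and the conflicts we exploit occur in the interior of both paths.

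### Outline

Section 2 proves the hardness of all four variants. Section 3, which is independent of it, gives the shortcut for time windows without waiting.

## 2 No time windows on edges – NP-hardness of all variants

We reduce from Monotone 3-SAT [8, 6]:

> Given clauses of three literals each, not necessarily distinct, such that every clause contains only positive or only negative literals, is there a satisfying assignment?

Its NP-hardness follows directly from that of 3-SAT. Replace each literal $\neg z$ by a new variable $z'$, and add the clauses $z\vee z'\vee z'$ and $\neg z\vee\neg z'\vee\neg z'$, which force $z'=\neg z$.

**Theorem 1.** *In grids with uniform transit times, the quickest multicommodity flow problem is strongly NP-hard, whether or not time windows are allowed and whether or not waiting on edges is allowed. It is already strongly NP-hard to decide whether a horizon $T$ suffices if there are no time windows, all demands are 1, and every source has distance exactly $T$ from its sink.*

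*Proof.* The idea is as follows. A variable unit travels to the right in one of two rows, which represent its truth values. A clause unit travels upwards in one of three columns, which represent its literals. For each occurrence of a literal, a link unit travels to the left through the crossing of the two. It is stopped exactly if the clause has chosen this literal and the variable makes it false.

**Occurrences:** Let the variables be $z_1,\dots,z_n$ and the clauses $C_1,\dots,C_m$, with the positive clauses listed first. Number the literals of each clause $p=0,1,2$ in nondecreasing order of their variable indices. If the occurrence $(j,p)$, that is, literal $p$ of $C_j$, belongs to the variable $z_i$, we assign to it a column, a row, and a time:

$$
X=4j+p,\qquad
Y=\begin{cases}4i&\text{if $C_j$ is positive,}\\ 4i+1&\text{if $C_j$ is negative,}\end{cases}
\qquad \theta=\theta(j,p)=X+Y .
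$$

Set $T=4(n+m)+5$, so that $8\le\theta\le T-2$ for all occurrences. Order the occurrences lexicographically by $(j,p)$. Then $X$ increases strictly, and $Y$ does not decrease within one clause or within one variable. Hence:

$$
\theta \text{ increases strictly along the occurrences of each clause and of each variable.}\tag{$*$}
$$

**Commodities:** The grid has the integer points of $[-2T,2T]^2$ as its nodes. The *level* of a node $(x,y)$ is $x+y$. We introduce $n+4m$ commodities of demand 1 and identify each with its flow unit. The second and third columns of the table define them.

| Unit | Source | Sink minus source | Level at time $\tau$ | Stays in |
|---|---|---|---|---|
| variable $V_i$ | $(-4i,\ 4i)$ | $(T-1,\ 1)$ | $\tau$ | rows $4i,\ 4i+1$ |
| clause $K_j$ | $(4j,\ 2-4j)$ | $(2,\ T-2)$ | $\tau+2$ | columns $4j,\ 4j+1,\ 4j+2$ |
| link $L_{j,p}$ | $(2\theta-Y-1,\ Y+1)$ | $(1-T,\ -1)$ | $2\theta-\tau$ | rows $Y+1,\ Y$ |

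Every source has distance $T$ from its sink. To arrive in time, a unit therefore has to start at time 0 and follow a shortest path without waiting, even if waiting is allowed. From now on we consider only such paths. Variable and clause units move only right and up, and links move only left and down. This gives the last two columns of the table.

**Conflicts:** The table leaves only two kinds of conflict.

**Lemma 2.** *Every conflict involves a link. The link of an occurrence $(j,p)$ of $z_i$ can be in conflict only with $K_j$, in a node at time $\theta-1$, and with $V_i$, in a node at time $\theta$.*

*Proof.* At any time, the levels of all units have the same parity. So no two units are in adjacent nodes, and none can traverse an edge in opposite directions. Two units that traverse an edge in the same direction also share a node. It thus suffices to consider conflicts in nodes.

Two variable units use different rows, and two clause units use different columns. A variable unit and a clause unit are always on different levels. Links of different variables use different rows. Links of the same variable have different values of $\theta$ by $(*)$, so they are always on different levels.

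A link is on the level of the clause units only at time $\theta-1$. It is then in $A=(X,Y+1)$ or $A'=(X+1,Y)$, and no clause unit other than $K_j$ uses these columns. It is on the level of the variable units only at time $\theta$. It is then in $B=(X-1,Y+1)$ or $B'=(X,Y)$, and no variable unit other than $V_i$ uses these rows. ∎

```
                X-1        X        X+1

   row Y+1       B <------ A
                           |
                           v
   row Y                   B' <----- A'
```

*Figure 1: The three possible steps of a link between the times $\theta-1$ and $\theta$.*

**Lemma 3.** *Fix the paths of all variable and clause units, and let $(j,p)$ be an occurrence of $z_i$. The link $L_{j,p}$ has no conflict-free path if and only if $K_j$ is in column $X$ at time $\theta-1$ and $V_i$ is in row $Y$ at time $\theta$.*

*Proof.* The link makes its only downward step before time $\theta-1$, between $\theta-1$ and $\theta$, or after $\theta$. These choices give the steps $A'\to B'$, $A\to B'$, and $A\to B$ of Figure 1. All three are available because $2\le\theta\le T-1$. By Lemma 2, only conflicts in these four nodes matter.

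If $K_j$ is not in column $X$ at time $\theta-1$, then $A$ is free. From there the link continues to one of $B$ and $B'$ that is not occupied by $V_i$.

If $K_j$ is in column $X$ at that time, it occupies $A$, and only the step $A'\to B'$ remains. This step fails exactly if $V_i$ is in $B'$ at time $\theta$, that is, in row $Y$. ∎

**Equivalence:** We show that the formula is satisfiable if and only if there is a feasible flow with horizon $T$.

"⇒": Take a satisfying assignment. Let $V_i$ make its upward step first if $z_i$ is true, and last otherwise. For each occurrence of $z_i$, the unit $V_i$ is then in row $Y$ at time $\theta$ exactly if the literal is false.

In each clause $C_j$, choose a true literal $q$. Let $K_j$ make $q$ steps to the right, then all its upward steps, and then its remaining steps to the right. It is in column $4j+q$ at all times from $2$ to $T-2$.

Now consider a link $L_{j,p}$. If $p\ne q$, the clause unit is not in column $X$ at time $\theta-1$. If $p=q$, the variable unit is not in row $Y$ at time $\theta$. By Lemma 3, every link has a conflict-free path, and by Lemma 2 all paths together form a feasible flow.

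"⇐": Take a feasible flow. Set $z_i$ to true if and only if $V_i$ is in row $4i+1$ at the time $\theta$ of some positive occurrence of $z_i$.

Consider a clause $C_j$. Let $p$ be the smallest index such that $K_j$ is in a column at most $4j+p$ at time $\theta(j,p)-1$. It exists because $p=2$ qualifies. This column is exactly $4j+p$. For $p=0$ this is clear. For $p>0$, minimality shows that $K_j$ had reached column $4j+p$ by time $\theta(j,p-1)-1$. That time is earlier by $(*)$, and $K_j$ never moves left.

Let $z_i$ be the variable of the occurrence $(j,p)$. By Lemma 3, $V_i$ is not in row $Y$ at time $\theta(j,p)$.

- If $C_j$ is positive, then $V_i$ is in row $4i+1$ at that time, so $z_i$ is true.
- If $C_j$ is negative, then $V_i$ is in row $4i$ at that time, and hence at all earlier times. By $(*)$, these include the times of all positive occurrences of $z_i$, so $z_i$ is false.

In both cases $C_j$ is satisfied.

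The instance is built in polynomial time and all its numbers are $O(n+m)$, so the hardness is strong. Having no time windows, it is also an instance of the variants that allow them. The equivalence holds with and without waiting. □

**Remark 4.** By Lemma 2, applied at the times $0$ and $T$, the sources are pairwise distinct and so are the sinks. The units can therefore be read as robots, and the same reduction reproves Theorem 1 of [3], the strong NP-hardness of makespan minimization in grids without obstacles. It does not give a constant horizon as in [4], nor a constant number of commodities.

## 3 Time windows on edges – A shortcut without waiting

Theorem 4 of [10] itself is stated for the variant with time windows and without waiting. If several windows per edge are used, this variant needs no link units. As in the basic construction of [10], every sink then lies weakly above and to the right of its source, which is not the case in Section 2.

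**Proposition 5.** *With time windows, possibly several per edge, and without waiting, the quickest multicommodity flow problem is strongly NP-hard in grids with uniform transit times. This holds even if all demands are 1 and every sink lies straight above or straight to the right of its source.*

*Proof.* Take a 3-SAT formula with variables $z_1,\dots,z_n$ and clauses $C_1,\dots,C_m$. Give the literals $\ell$ distinct even numbers $c(\ell)\in[0,4n-2]$. Use the grid $\{0,\dots,m+1\}\times\{0,\dots,n+1\}$ and the horizon $T=5n+m$.

For each variable $z_i$, one unit has to go from $(0,i)$ to $(m+1,i)$, and row $i$ gets the list $\{z_i,\neg z_i\}$. For each clause $C_j$, one unit has to go from $(j,0)$ to $(j,n+1)$, and column $j$ gets the list of literals of $C_j$. An edge of such a row or column, with left or lower end $(x,y)$, may be entered exactly at the times $c(\ell)+x+y$ with $\ell$ in the list. The boundary edges are closed throughout $[0,T]$.

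The *offset* of a unit in node $(x,y)$ at time $\tau$ is $\tau-x-y$. Each unit starts with an offset $c(\ell)$ from its list. Steps to the right or upwards preserve the offset, while an edge can be entered leftwards or downwards only with an odd offset. So each unit moves only right or up, and hence goes straight to its sink. Conversely, every literal of its list gives it an admissible trip that ends by time $T$.

Different rows are disjoint, and so are different columns. The units of $z_i$ and $C_j$ meet, in the node $(j,i)$, exactly if they have chosen the same literal. Read the literal chosen by a variable as false. A feasible flow is then the same as an assignment together with one true literal in each clause. All numbers are $O(n+m)$, and the number of time windows is polynomial. □

## References

[1] J. Banfi, N. Basilico, and F. Amigoni. Intractability of time-optimal multirobot path planning on 2D grid graphs with holes. *IEEE Robotics and Automation Letters*, 2:1941–1947, 2017.

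[2] C. Busch, M. Magdon-Ismail, M. Mavronicolas, and P. G. Spirakis. Direct routing: Algorithms and complexity. In *Proceedings of ESA 2004*, volume 3221 of *LNCS*, pages 134–145. Springer, 2004.

[3] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. *SIAM Journal on Computing*, 48:1727–1762, 2019. Theorem numbering as in arXiv:1801.01689.

[4] E. Eiben, R. Ganian, and I. Kanj. The parameterized complexity of coordinated motion planning. In *Proceedings of SoCG 2023*. arXiv:2312.07144.

[5] L. R. Ford and D. R. Fulkerson. *Flows in Networks.* Princeton University Press, 1962. (Background on flows over time.)

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability.* Freeman, 1979.

[7] T. Geft. Fine-grained complexity analysis of multi-agent path finding on 2D grids. In *Proceedings of SoCS 2023*. arXiv:2305.16303.

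[8] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37:302–320, 1978.

[9] K. Jansen and P. Scheffler. Generalized coloring for tree-like graphs. *Discrete Applied Mathematics*, 75:135–155, 1997.

[10] E. Köhler, R. H. Möhring, and I. Spenke. Quickest flows: A practical model. MATHEON preprint, 2008.

[11] I. Spenke. *Complexity and Approximation of Static k-Splittable Flows and Dynamic Grid Flows.* PhD thesis, Technische Universität Berlin, 2007.
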